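# Additive partial correlation recovers the conditional independence graph, with a second-order error

Claude

*Autonomous unpublished manuscript*

## Summary

The additive partial correlation operator defines a graph from bivariate distributions alone and so avoids the curse of dimensionality, but in general this graph is not the conditional independence graph. We show that the discrepancy is of second order. In a pairwise Markov random field with bounded interaction functions of arbitrary form, each off-diagonal block of the additive precision operator equals minus the corresponding interaction, up to a uniform error $K\rho^2$. Here $\rho$ measures the strongest dependence between two variables, and $K$ does not depend on the dimension, the graph or the marginal distributions. The only further condition is that a spectral norm lie below a universal constant, and it can be stated in terms of the bivariate distributions. The exponent 2 is optimal and the condition cannot be dropped. It follows that thresholding the additive partial correlation operator recovers the conditional independence graph whenever the edges are stronger than a multiple of $\rho^2$, even if the graph is dense.

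*Some key words*: Additive conditional independence; Additive precision operator; Cumulant; Graphical model; Markov random field; Partial correlation.

## 1. Introduction

We study what the additive partial correlation operator of Lee et al. (2016) reveals about conditional independence in the ordinary probabilistic sense.

Let $X=(X_1,\ldots,X_p)^{\rm T}$ be a random vector. Its conditional independence graph has the edge set $\mathcal E$ defined by
$$(i,j)\notin\mathcal E\iff X_i\perp\!\!\!\perp X_j\mid X_{-(i,j)}.\tag{1}$$
For Gaussian vectors, $\mathcal E$ can be read from the inverse of the correlation matrix. To retain this simplicity without Gaussianity, Li et al. (2014) replaced conditioning in (1) by projection onto additive functions. The resulting relation, additive conditional independence, corresponds to zeros of the additive precision operator and of its rescaled version, the additive partial correlation operator. These operators need only one-dimensional kernels. As Lee et al. (2016) acknowledge, the price is that the estimated graph no longer has the interpretation (1).

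The known connections between the two graphs concern special distributions or special graphs. Li et al. (2014) treated Gaussian copulas. For discrete variables, Loh & Wainwright (2013) showed that the inverse covariance of the node indicators respects the graph when it is a tree or has singleton separators; other graphs require higher-order terms. Tao et al. (2024) obtained equivalence in symmetric Ising models when one of the two nodes has at most two other neighbours. They also gave a five-node counterexample, in which the spurious entry is only about one percent of the genuine ones.

The same question arises in statistical physics. Inverting a covariance matrix to estimate interactions is the mean-field method of Kappen & Rodríguez (1998), refined by Sessak & Monasson (2009) and applied to protein sequences by Morcos et al. (2011). Jayakumar et al. (2026) describe such approximations as uncontrolled. There are rigorous results on the covariance matrix of the Sherrington–Kirkpatrick model (El Alaoui & Gaitonde, 2024; Brennecke et al., 2023), but they use binary variables and independent Gaussian couplings. In general, recovering parameters from sufficient statistics is computationally hard (Montanari, 2015).

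We prove that, under a spectral condition, the additive precision operator gives the interaction functions themselves, with an error quadratic in the largest pairwise dependence. We assume no parametric form, sparsity or randomness of the interactions, and place no restriction on the cycles of the graph. As far as we know, the bound is new even for binary variables.

The heuristic explanation is that the combined effect of many weakly dependent variables on a node is nearly Gaussian, so that regressions on it are nearly linear. This idea underlies the work of Hall & Li (1993) and the cavity approximation of Opper & Winther (2001). Central limit theorems for such sums are given by Lee et al. (2025) and Fang et al. (2025). A normal approximation is not enough here, because its error can be as large as an edge. We derive a fourth-cumulant inequality, express its right-hand side through bivariate distributions, and show that the third-cumulant terms cancel on inversion.

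Sections 2–4 contain the definitions and results. All proofs are in the Appendix.

## 2. Additive operators and pairwise graphical models

### 2·1. *Pairwise models*

Let $P$ be the law of $X$, let $\mu_i$ be the law of $X_i$, which may be discrete, continuous or mixed, and let $P_\otimes=\mu_1\otimes\cdots\otimes\mu_p$.

*Assumption* 1. There are bounded measurable functions $\alpha_i$ and $\theta_{ij}$ such that
$$\frac{{\rm d}P}{{\rm d}P_\otimes}(x)=\exp\Big\{\sum_i\alpha_i(x_i)+\sum_{i<j}\theta_{ij}(x_i,x_j)\Big\}.$$

A function of $(x_i,x_j)$ is *doubly centred* if its integrals against $\mu_i$ and against $\mu_j$ vanish. Its norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $\mu_i\otimes\mu_j$. We take the interactions $\theta_{ij}$ to be doubly centred, which makes them unique, and put $\theta_{ji}(y,x)=\theta_{ij}(x,y)$. Then $(i,j)\notin\mathcal E$ if and only if $\theta_{ij}=0$.

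Marginal dependence is described by
$$c_{ij}=\frac{{\rm d}P_{X_iX_j}}{{\rm d}(\mu_i\otimes\mu_j)}-1,\qquad \rho_{ij}=\|c_{ij}\|_\infty,\qquad \rho=\max_{i\ne j}\rho_{ij}.$$
For continuous variables transformed to uniformity, $1+c_{ij}$ is the bivariate copula density.

### 2·2. *Additive operators*

Let $\mathscr L_i$ be the space of centred functions in $L_2(\mu_i)$. The additive correlation operator $C$ on $\bigoplus_i\mathscr L_i$ is defined by $\langle g,Cg\rangle={\rm var}\{\sum_i g_i(X_i)\}$. Thus $C_{ii}=I$, and $C_{ij}$ is the integral operator with kernel $c_{ij}$. Under Assumption 1, the additive precision operator $\Omega=C^{-1}$ is bounded and $\Omega-I$ is Hilbert–Schmidt. For $i\neq j$, let $\omega_{ij}$ be the doubly centred kernel of $\Omega_{ij}$.

Let $R$ be the covariance operator, on $\mathscr L_i\oplus\mathscr L_j$, of the residuals from projection onto $\sum_{k\ne i,j}\mathscr L_k$. The additive partial correlation operator is
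$$\Theta_{ij}=R_{ii}^{-1/2}R_{ij}R_{jj}^{-1/2}.$$
Its singular values are the canonical correlations of the two residual spaces. They therefore agree with those of the reproducing kernel version in Lee et al. (2016), under the denseness assumption made there. Since $R^{-1}$ is a principal block of $\Omega$, inversion of a $2\times2$ block operator gives
$$\|\Theta_{ij}\|_{\rm HS}=\|\Omega_{ii}^{-1/2}\Omega_{ij}\Omega_{jj}^{-1/2}\|_{\rm HS}.\tag{2}$$

### 2·3. *A spectral norm*

**Definition 1.** *For an array $g=(g_{ij})_{i\ne j}$ with $g_{ij}(x,y)=g_{ji}(y,x)$, let $\|g\|_*$ be the infimum of the operator norm $\|J\|$ over all representations*
$$g_{ij}(x,y)=\langle\phi_i(x),J_{ij}\phi_j(y)\rangle\qquad(i\ne j).$$
*Here $\phi_i$ is a measurable map into the unit ball of a separable Hilbert space $\mathscr H_i$, and $J$ is self-adjoint on $\bigoplus_i\mathscr H_i$.*

The feature map of any kernel bounded by one may be used as $\phi_i$. For $g_{ij}(x,y)=J_{ij}xy$ on $[-1,1]^2$, the norm is at most the spectral norm of the matrix $J$. The triangle inequality follows by concatenating two feature maps with squared weights proportional to the two operator norms. Directly from the definition,
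$$\|g_{ij}\|_\infty\le\|g\|_*,\qquad \sum_{k\ne i}\int g_{ik}(x,y)^2\,{\rm d}\mu_k(y)\le\|g\|_*^2,\qquad \|C-I\|\le2\|c\|_*.\tag{3}$$
Averaging each argument over the cells of a partition does not increase $\|g\|_*$.

Throughout, $K$ and the constants implied by $O(\cdot)$ are universal, and $K$ may change from line to line.

## 3. Additive partial correlation and conditional independence

### 3·1. *The main theorem*

The universal constant $\epsilon_0>0$ in the next assumption is fixed in the Appendix.

*Assumption* 2. Either $\|c\|_*\le\epsilon_0$ or $\|\theta\|_*\le\epsilon_0$.

**Theorem 1.** *There is a universal constant $K_1$ such that, under Assumptions 1 and 2, $\|C-I\|\le 1/2$ and*
$$\max_{i\ne j}\|\omega_{ij}+\theta_{ij}\|_\infty\le K_1\rho^2,\tag{4}$$
$$\max_i\sum_{k\ne i}\|\omega_{ik}+\theta_{ik}\|_2^2\le K_1\rho^2.\tag{5}$$

Thus each of conditional independence and additive conditional independence implies the other, up to an error of order $\rho^2$. With the first form of Assumption 2, both the condition and the error bound involve only bivariate distributions.

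The theorem does not follow from an expansion in the spectral norm, which would give a fixed error of order $\epsilon_0^2$. A node may have $d$ edges of strength of order $\epsilon_0d^{-1/2}$. For large $d$, each edge is then far below that error, while the total strength at the node is unbounded, so that Dobrushin's condition also fails. Proposition 2 gives such models.

The result also has a meaning without Assumption 1. For any strictly positive law on a finite product set with $\|c\|_*\le\epsilon_0$, apply Theorem 1 to the maximum entropy law with the same bivariate marginals. The kernels $-\omega_{ij}$ are then within $K_1\rho^2$ of the interactions of that law.

### 3·2. *A local version*

For a given pair, only the dependences involving that pair need be weak. Let $\ell_{ij}$ be the doubly centred version of $\log(1+c_{ij})$, and let $\omega^\circ_{ij}$ be the additive precision kernel of the two-dimensional vector $(X_i,X_j)$. Put
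$$\eta_{ij}=\max_{l\in\{i,j\}}\ \operatorname*{ess\,sup}_x\Big\{\sum_{k\ne i,j}\int c_{lk}(x,y)^4\,{\rm d}\mu_k(y)\Big\}^{1/2}.$$
By (3), $\eta_{ij}\le\rho\|c\|_*$.

**Theorem 2.** *Under Assumptions 1 and 2, for all $i\ne j$,*
$$\|\theta_{ij}-(\ell_{ij}+\omega^\circ_{ij}-\omega_{ij})\|_\infty\le K\eta_{ij}(\rho_{ij}+\eta_{ij}).$$

For binary variables, the expression in parentheses on the left is the approximation proposed by Sessak & Monasson (2009). Theorem 2 extends it to general variables and bounds its error.

### 3·3. *Sharpness*

**Proposition 1.** (i) *There is a sequence of laws satisfying Assumptions 1 and 2, with $\theta_{12}=0$ and $\rho=\rho_{12}\to0$, for which $\|\Theta_{12}\|_{\rm HS}\ge\{1/9+o(1)\}\rho^2$.*

(ii) *For every odd $p\ge3$ there are laws satisfying Assumption 1, with $\|c\|_*\le1/2$ and $\rho\le1/p$, for which $\|\omega_{12}+\theta_{12}\|_\infty$ is arbitrarily large.*

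By (i), the exponent in (4) is optimal even on absent edges. In that example the most dependent pair is not an edge, so thresholding marginal dependence fails. By (ii), weak pairwise dependence alone is not sufficient, and $\epsilon_0$ must be less than $1/2$.

## 4. Consistency for the conditional independence graph

**Corollary 1.** *Under Assumptions 1 and 2,*
$$(\|\theta_{ij}\|_2-K_1\rho^2)/2\le\|\Theta_{ij}\|_{\rm HS}\le\|\theta_{ij}\|_2+K_1\rho^2.$$
*Suppose in addition that, for some $\kappa\in(0,1]$,*
$$\min_{(i,j)\in\mathcal E}\|\theta_{ij}\|_2\ge\kappa\ge8K_1\rho^2.\tag{6}$$
*Then $\hat{\mathcal E}=\{(i,j):\|\hat\Theta_{ij}\|_{\rm HS}\ge\kappa/4\}$ equals $\mathcal E$ whenever every $\|\hat\Theta_{ij}\|_{\rm HS}$ differs from $\|\Theta_{ij}\|_{\rm HS}$ by less than $\kappa/8$.*

The thresholding rule of Lee et al. (2016), applied to any consistent estimator, is therefore consistent for the graph (1). The threshold should stay above $K_1\rho^2$ as the sample size grows. For discrete variables, the unregularized estimator suffices with growing $p$.

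**Theorem 3.** *Suppose that Assumptions 1 and 2 and condition (6) hold, and that each $X_i$ takes finitely many values, each with probability at least $\pi$. Let $\hat\Theta_{ij}$ be the additive partial correlation operator of the empirical law of $n$ independent observations. There is a constant $K_\pi$, depending only on $\pi$, such that*
$$n\ge K_\pi(\kappa^{-2}\log p+\kappa^{-1}p)\quad\Longrightarrow\quad{\rm pr}(\hat{\mathcal E}=\mathcal E)\ge1-1/p.$$

The conditions can be met on any graph. Let $\nu$ be a finitely supported law on the unit ball of a Euclidean space, invariant under $z\mapsto-z$, whose covariance matrix has Hilbert–Schmidt norm $\sigma>0$. Given a graph with degrees at most $d$ and signs $\varsigma_{ij}=\pm1$, consider
$$P(z)\propto\exp\Big\{\delta d^{-1/2}\sum_{(i,j)\in\mathcal E,\ i<j}\varsigma_{ij}\langle z_i,z_j\rangle\Big\}\prod_i\nu(z_i).\tag{7}$$

**Proposition 2.** *Let $\delta>0$ be below a universal constant and let $d\ge K\sigma^{-2}\log^4p$. For all but a fraction $2/p$ of the choices of signs, model (7) satisfies Assumptions 1 and 2 and condition (6), with $\kappa=\delta\sigma d^{-1/2}/2$.*

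## 5. Concluding remarks

Additive conditional independence was introduced as a tractable substitute for conditional independence. In weakly dependent pairwise models it is also an approximation to it, of optimal order $\rho^2$, and the accuracy does not deteriorate with the dimension or the number of cycles.

We have not optimized $\epsilon_0$, and the value given by the proof is small. The log-concavity on which the proof rests persists whenever $\|\theta\|_*<1/2$, but we do not know whether (4) holds throughout that range. Unbounded interactions and interactions of higher order are not covered.

## Appendix

### A·1. *Gaussian augmentation*

In §§A·1–A·4 every $X_k$ takes finitely many values. Call $P$ an *$a$-model* if
$$P(x)\propto\exp(\langle z,Az\rangle/2)\prod_k\nu_k(x_k),\qquad z=\{\phi_1(x_1),\ldots,\phi_p(x_p)\},$$
where $\nu_k>0$, each $\phi_k$ takes values in the unit ball of a Euclidean space, and $0<A\le aI$. We assume $a\le a_0$, where $a_0\le1/200$ is a universal constant that will be reduced finitely many times. Put $b=2a$.

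A law whose interactions, centred or not, have norm $\|\cdot\|_*$ less than $a/2$ is an $a$-model. To see this, compress $J$ to the spans of the features, put $A=J+aI/2$, and absorb the diagonal blocks into the $\nu_k$. The class of $a$-models is closed under conditioning on coordinates and under exponential tilting by additive functions.

Write $Z_k=\phi_k(X_k)$ and $\bar\phi_k=\phi_k-EZ_k$. Then $\theta_{ij}=\langle\bar\phi_i,A_{ij}\bar\phi_j\rangle$, so $\|\theta\|_*\le4a$.

We use the Gaussian augmentation employed by Bauerschmidt & Bodineau (2019). Let $Y=AZ+A^{1/2}\gamma$, with $\gamma$ standard normal and independent of $X$. The joint density of $(X,Y)$ is proportional to
$$\exp(-\langle y,A^{-1}y\rangle/2+\langle y,z\rangle)\prod_k\nu_k(x_k).$$
Given $Y$, the $X_k$ are thus independent, and the law of $X_k$ depends only on $Y_k$. The density of $Y$ is proportional to $e^{-H}$, where
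$$H(y)=\langle y,A^{-1}y\rangle/2-\sum_kf_k(y_k),\qquad f_k(y_k)=\log\sum_x\nu_k(x)e^{\langle y_k,\phi_k(x)\rangle}.$$
The derivatives of $f_k$ are the conditional cumulants of $Z_k$ given $Y$. Put
$$m_k=E(Z_k\mid Y),\qquad \zeta_k=Z_k-m_k,\qquad D_k={\rm var}(Z_k\mid Y).$$
Then $|\zeta_k|\le2$, ${\rm tr}\,D_k\le1$ and $\nabla^2H\ge I/b$. A vector in block $k$ is identified with its extension by zeros.

The inequality of Brascamp & Lieb (1976) gives the first of
$${\rm var}\,F(Y)\le bE|\nabla F|^2,\qquad \|F-EF\|_4\le(5b)^{1/2}\|\nabla F\|_4.\tag{A1}$$
For the second, take $EF=0$ and apply the first, with the Cauchy–Schwarz inequality, to both terms of $EF^4={\rm var}(F^2)+(EF^2)^2$. Both inequalities also hold conditionally on $X_k$, since this conditioning replaces $f_k$ by a linear function.

For a function $g_k$ of $X_k$, the gradient $\nabla E(g_k\mid Y)=E(g_k\zeta_k\mid Y)$ has squared length at most ${\rm var}(g_k\mid Y)$. Hence, for additive $F=\sum_kg_k(X_k)$,
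$$\sum_kE\,{\rm var}(g_k\mid Y)\le{\rm var}\,F\le(1+b)\sum_k{\rm var}\,g_k.\tag{A2}$$
In particular, ${\rm var}\langle u,Z\rangle\le2|u|^2$.

**Lemma A1.** *In an $a$-model, $\|c-\theta\|_*\le Ka^2$. Consequently $\|c\|_*\le5a$.*

*Proof.* Let $L_{k,x}={\rm pr}(X_k=x\mid Y)/\mu_k(x)$. By conditional independence, $c_{ij}(x,x')={\rm cov}(L_{i,x},L_{j,x'})$ for $i\neq j$. On the span of the functions $L_{k,x}$, for fixed $k$, use the Hilbertian seminorm
$$[F_k]^2=|E\nabla F_k|^2+E\|\nabla^2F_k\|_{\rm HS}^2.$$
Let $F=\sum_kF_k$, $e=E\nabla F$ and $F_0=F-\langle e,Y\rangle$. Then
$$F=\langle e,A^{1/2}\gamma\rangle+(\langle Ae,Z\rangle+F_0).$$
The two terms are uncorrelated, by Gaussian integration by parts and $E\nabla F_0=0$. Two applications of (A1) give ${\rm var}\,F_0\le b^2E\|\nabla^2F\|^2_{\rm HS}$. Therefore
$$0\le{\rm var}\,F-\langle e,Ae\rangle\le Ka^2\sum_k[F_k]^2.\tag{A3}$$

For $L=L_{k,x}$ we have $\nabla L=L\{\phi_k(x)-m_k\}$ and $\|\nabla^2L\|_{\rm HS}\le5L$. By (A1), $EL^2\le1+4bEL^2$. Thus $EL^2\le2$, ${\rm var}\,L\le8b$ and $[L]\le K$.

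Put $e_k(x)=E\nabla L_{k,x}$. Using the $L_{k,x}$ as features and the operator representing the quadratic form (A3), we see that the array $c_{ij}-\langle e_i,A_{ij}e_j\rangle$ has norm at most $Ka^2$.

Finally, $e_k(x)-\bar\phi_k(x)=-{\rm cov}(L_{k,x},m_k)=O(a)$, because ${\rm var}(m_k)\le bI$ by (A1). The bounded features $\{\bar\phi_k,(e_k-\bar\phi_k)/a\}$ then show that the array $\langle e_i,A_{ij}e_j\rangle-\theta_{ij}$ also has norm at most $Ka^2$. □

**Lemma A2.** *There is a universal $\epsilon_1\in(0,a_0/2)$ such that every strictly positive pairwise law on a finite product set with $\|c\|_*<\epsilon_1/2$ satisfies $\|\theta\|_*\le2\|c\|_*$.*

*Proof.* Letting $a$ decrease to $2\|\theta\|_*$ in Lemma A1, we can choose $\epsilon_1$ so that $\|\theta\|_*\le\epsilon_1$ implies $\|c-\theta\|_*\le\|\theta\|_*/2$, and hence $\|\theta\|_*\le2\|c\|_*$.

For $t\in[0,1]$, let $\theta^t$ be the interactions of the pairwise law with the same bivariate marginals as $(1-t)P_\otimes+tP$. This law exists, is unique and varies continuously with $t$, because the mean map of a minimal regular exponential family is a homeomorphism onto the interior of its convex support (Brown, 1986, Theorem 3.6). Its marginal dependence array is $tc$, and $\theta^0=0$, $\theta^1=\theta$. If $\|\theta^t\|_*=\epsilon_1$ for some $t$, then $\epsilon_1\le2t\|c\|_*<\epsilon_1$, which is impossible. Hence $\|\theta\|_*<\epsilon_1$, and the claim follows. □

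### A·2. *A cumulant inequality*

For $U=\langle u,Z-EZ\rangle$, define the seminorm
$$\iota(u)=\Big[\sum_kE\{E(U\mid X_k)^4\}\Big]^{1/4}.$$

**Lemma A3.** *In an $a$-model, for every $u$ and every additive $F$,*
$$|{\rm cov}(F,U^2)|\le K\iota(u)^2({\rm var}\,F)^{1/2},\qquad|{\rm cum}_4(U)|\le K\iota(u)^4.$$

By polarization, the same bounds hold for mixed cumulants of several linear statistics, with the largest of their seminorms on the right.

*Proof.* We start from the representation of Helffer & Sjöstrand (1994). Let $\Lambda=-\Delta+\langle\nabla H,\nabla\rangle$, so that $E(G_1\Lambda G_2)=E\langle\nabla G_1,\nabla G_2\rangle$.

If all derivatives of $G$ of positive order are bounded, then $\Lambda\psi=G-EG$ has a solution with the same property. Indeed, let ${\rm d}Y_t=-\nabla H(Y_t)\,{\rm d}t+2^{1/2}\,{\rm d}B_t$, with $Y_0=y$ and $B$ a Brownian motion. The Jacobian of $y\mapsto Y_t$ has norm at most $e^{-t/b}$. The derivatives of $H$ of order two or more are bounded, so induction and variation of constants bound each higher derivative of this map by a multiple of $e^{-t/b}$. We may therefore take $\psi(y)=\int_0^\infty\{EG(Y_t)-EG(Y)\}\,{\rm d}t$. These qualitative bounds justify the differentiations and integrations by parts below.

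Let $v=A^{-1}u$ and $V=\langle v,Y-EY\rangle$. Then $V-U$ is a centred normal variable independent of $X$. Solve $\Lambda\psi=V$ and put
$$s=\nabla\psi,\qquad M=\nabla^2\psi,\qquad \xi_k=\langle s_k,\zeta_k\rangle,\qquad N^4=\sum_kE\xi_k^4,\qquad N_M^4=E\,{\rm tr}\,M^4.$$

*Step* 1: $N_M\le2bN$. Differentiating $\Lambda\psi=V$ once and then again gives
$$\Lambda s+(\nabla^2H)s=v,\qquad \Lambda M+(\nabla^2H)M+M\nabla^2H=\Gamma,\tag{A4}$$
where $\Gamma$ is block diagonal with blocks $E(\xi_k\zeta_k\zeta_k^{\rm T}\mid Y)$. By Jensen's inequality, $E\,{\rm tr}\,\Gamma^4\le(4N)^4$.

Multiply the second equation by $M^3$ and take the expected trace. The first term becomes $\sum_lE\,{\rm tr}\{\partial_l(M^3)\partial_lM\}$, which is nonnegative because ${\rm tr}\,M^4$ is convex in $M$. Hölder's inequality now gives $(2/b)N_M^4\le4N_M^3N$.

*Step* 2: $N\le2\iota(u)$. For any function $g$ of $X_k$,
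$$E(gU)=E(gV)=E\langle\nabla E(g\mid Y),s\rangle=E(g\xi_k).$$
Hence $E(\xi_k\mid X_k)=E(U\mid X_k)$. For fixed $X_k$, the gradient of $\xi_k$ in $y$ is $M\zeta_k-D_ks_k$. The $\zeta_k$ are orthogonal vectors of length at most 2, so $\sum_k|M\zeta_k|^4\le16\,{\rm tr}\,M^4$. Also,
$$|D_ks_k|=|E(\xi_k\zeta_k\mid Y)|\le2E(|\xi_k|\mid Y).$$
Apply the second inequality of (A1) conditionally on $X_k$, and sum over $k$ by Minkowski's inequality. Since $b\le1/100$,
$$N\le\iota(u)+(5b)^{1/2}(2N_M+2N)\le\iota(u)+N/2.$$

*Step* 3: *the function $Q=2\langle v,s\rangle-\langle s,(\nabla^2H)s\rangle-{\rm tr}\,M^2$ satisfies ${\rm var}\,Q\le N^4$.* Solve $\Lambda\chi=Q-EQ$ and let $r=\nabla\chi$. Integration by parts gives
$${\rm var}\,Q=E\langle r,\nabla Q\rangle=E\|\nabla r\|_{\rm HS}^2+E\langle r,(\nabla^2H)r\rangle.\tag{A5}$$
Write $\partial_r$ for the derivative in direction $r$. By (A4),
$$\langle r,\nabla Q\rangle=2\langle\Lambda s,Mr\rangle-2\,{\rm tr}(M\partial_rM)+\sum_k\langle r_k,E(\xi_k^2\zeta_k\mid Y)\rangle.$$
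Integration by parts and the symmetry of $\nabla^3\psi$ give
$$E\langle\Lambda s,Mr\rangle=E\,{\rm tr}(M\partial_rM)+E\,{\rm tr}(M^2\nabla r).$$
The terms in $\partial_rM$ therefore cancel. By (A5), $E\|\nabla r\|_{\rm HS}^2\le{\rm var}\,Q$ and $E|r|^2\le b\,{\rm var}\,Q$. The Cauchy–Schwarz inequality yields
$${\rm var}\,Q\le(2N_M^2+2b^{1/2}N^2)({\rm var}\,Q)^{1/2}\le N^2({\rm var}\,Q)^{1/2}.$$

*Step* 4: *exact cumulant formulae.* For small $t$, the map $y\mapsto y+ts(y)$ is a diffeomorphism. Changing variables gives $E\{G(Y)e^{tV}\}=E\{G(Y+ts)e^{q_t}\}$, where
$$q_t=tV+t^2\langle v,s\rangle-H(Y+ts)+H(Y)+\log\det(I+tM).$$
The coefficient of $t$ in $q_t$ is $V-\Lambda\psi=0$. The coefficient of $t^2$ is $Q/2$, that of $t^3$ is bounded, and that of $t^4$ is
$$\frac1{24}\sum_k{\rm cum}_4(\xi_k\mid Y)-\frac14{\rm tr}\,M^4.$$
The remainder is $o(t^4)$ uniformly in $Y$. Taking $G=1$ and comparing the coefficients of $t^4$ in $\log Ee^{tV}$, we obtain
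$${\rm cum}_4(U)={\rm cum}_4(V)=\sum_kE\,{\rm cum}_4(\xi_k\mid Y)-6N_M^4+3\,{\rm var}\,Q=O(N^4).$$
Next let $F=\sum_kg_k$ be centred and take $G=E(F\mid Y)$. Comparing the coefficients of $t^2$ gives
$$E(FU^2)=E(GV^2)=\sum_kE\,{\rm cov}(g_k,\xi_k^2\mid Y)+{\rm cov}(G,Q).$$
By (A2) and Step 3, each of the two terms is at most $N^2({\rm var}\,F)^{1/2}$ in absolute value. Step 2 completes the proof. □

### A·3. *Conditioning on a pair*

Fix $i\ne j$ in an $a$-model, let $W$ be the set of the other nodes, and write $\eta=\eta_{ij}$. We may assume that $W$ is nonempty, since otherwise Theorem 2 is an identity. Define
$$P_\tau(x_W)=\exp\{\langle z_W,A_{WW}z_W\rangle/2+\langle\tau,z_W\rangle-\Psi(\tau)\}\prod_{k\in W}\nu_k(x_k),$$
where $\Psi$ is the log normalizing constant. Each $P_\tau$ is an $a$-model. The law of $X_W$ given $(X_i,X_j)=(x,y)$ is $P_{\tau(x,y)}$, where
$$\tau(x,y)=\tau_*+u_x+w_y,\qquad u_x=A_{Wi}\bar\phi_i(x),\qquad w_y=A_{Wj}\bar\phi_j(y),$$
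and $\tau_*=A_{Wi}EZ_i+A_{Wj}EZ_j$. Summing out $X_W$ shows that
$$\ell_{ij}-\theta_{ij}\ \text{ is the doubly centred version of }\ \Psi\{\tau(x,y)\}.\tag{A6}$$

Let $\mathcal T$ be the convex hull of the points $\tau(x,y)$, and let $\mathcal D=\mathcal T-\mathcal T$. Then $\tau_*\in\mathcal T$, the vectors $u_x$, $w_y$ and $u_x+w_y$ lie in $\mathcal D$, and all elements of $\mathcal D$ have length at most $4a$. With $\iota_\tau$ computed under $P_\tau$, put
$$\lambda=\sup\{\iota_\tau(u):\tau\in\mathcal T,\ u\in\mathcal D\}<\infty.$$

**Lemma A4.** *We have $\lambda^2\le K\eta$.*

*Proof.* For $k\in W$, let $h_k(\tau)$ be the density of $X_k$ under $P_\tau$ with respect to $\mu_k$. Regard $h=(h_k)$ as a map into the space with norm $\|g\|_{(4)}=(\sum_k\int g_k^4\,{\rm d}\mu_k)^{1/4}$. For $u,u'\in\mathcal D$, let $U$ and $U'$ be the corresponding linear statistics, centred under $P_\tau$. Then
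$$\partial_uh_k=h_kE_\tau(U\mid X_k),\qquad \partial_u\partial_{u'}h_k=h_kg_k,\qquad g_k=E_\tau(UU'\mid X_k)-E_\tau(UU').$$

Changing the value of $X_k$ alters its own term in $U$ by at most $2|u|$. It also tilts the other coordinates by a vector of length at most $2a$, which by (A2) alters the mean of their sum by at most $4a|u|$. Hence $|E_\tau(U\mid X_k)|\le3|u|\le12a$. Using (A2) for the conditional variances, we also get $\|g_k\|_\infty\le Ka^2$. Since $h_k\{\tau(X_i,X_j)\}$ has mean one at every value of its argument, the first bound gives $1/2\le h_k\le2$ on $\mathcal T$. In particular, $\iota_\tau(u)$ and $\|\partial_uh(\tau)\|_{(4)}$ are within universal factors of each other.

Apply Lemma A3 under $P_\tau$ with $F=\sum_kg_k$. Since ${\rm cov}_\tau(F,UU')=\sum_kE_\tau g_k^2$, the lemma and (A2) give $\sum_kE_\tau g_k^2\le K\lambda^4$. Thus $\sum_kE_\tau g_k^4\le Ka^4\lambda^4$, and so
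$$\|\partial_u\partial_{u'}h(\tau)\|_{(4)}\le Ka\lambda\qquad(\tau\in\mathcal T).\tag{A7}$$
Let $h'$ be the derivative of $h$ at $\tau_*$. In the norm $\|\cdot\|_{(4)}$,
$$h\{\tau(x,y)\}=h(\tau_*)+h'u_x+h'w_y+O(a\lambda).$$
Average over $X_j$ given $X_i=x$, and subtract the unconditional average. This gives
$$\{c_{ik}(x,\cdot)\}_{k\in W}=h'u_x+\int c_{ij}(x,y)\,h'w_y\,{\rm d}\mu_j(y)+O(a\lambda).$$
The integral is $O(a\lambda)$, because $\rho_{ij}\le5a$ by Lemma A1. Thus $\|h'u_x\|_{(4)}\le\eta^{1/2}+Ka\lambda$, and the same holds for $h'w_y$. Each element of $\mathcal D$ is a convex combination of vectors $u_x+w_y-u_{x'}-w_{y'}$. Using (A7) once more, we obtain $\lambda\le K\eta^{1/2}+Ka\lambda$. Choose $a_0$ so that the last term is at most $\lambda/2$. □

### A·4. *Proofs of Theorems 1 and 2 for $a$-models*

Identify $\mathscr L_W=\bigoplus_{k\in W}\mathscr L_k$, with its direct-sum norm, with the centred additive functions of $X_W$. For $F\in\mathscr L_W$ let $\bar F(\tau)=E_\tau F$. By Lemmas A3 and A4, (A2) and $h_k\le2$, the following bounds hold on $\mathcal T$ for derivatives in directions from $\mathcal D$:
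$$\nabla^2\bar F=O(\eta\|F\|),\qquad\nabla^3\Psi=O(\eta),\qquad\nabla^4\Psi=O(\eta^2).\tag{A8}$$

For a function $g(x,y)$, let $\Pi_ig$ and $\Pi_jg$ be the components of the $L_2(P)$ projection of $g-Eg$ onto $\mathscr L_i+\mathscr L_j$. With $T=\{i,j\}$, the normal equations are
$$C_{TT}(\Pi_ig,\Pi_jg)=\{E(g\mid X_i)-Eg,\ E(g\mid X_j)-Eg\}.$$
Since $\rho_{ij}\le1/2$, the operator $C_{TT}^{-1}$ has norm at most 2 for the supremum norm. Therefore
$$\|\Pi_ig\|_\infty\le4\|g\|_\infty,\quad\text{and}\quad\|\Pi_ig\|_\infty\le4\rho_{ij}\|g\|_\infty\ \text{ if $g$ is doubly centred}.\tag{A9}$$
The same bounds hold for $\Pi_j$.

Define $\beta_x,\beta'_y\in\mathscr L_W$ by
$$\langle\beta_x,F\rangle=\Pi_i(\bar F\circ\tau)(x),\qquad\langle\beta'_y,F\rangle=\Pi_j(\bar F\circ\tau)(y).$$
These represent the two components of $C_{TT}^{-1}C_{TW}$. Let $S=C_{WW}-C_{WT}C_{TT}^{-1}C_{TW}$. By Lemma A1 and (3), $\|C-I\|\le1/2$, so $S^{-1}=\Omega_{WW}$ has norm at most 2. Block inversion gives
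$$\omega_{ij}(x,y)-\omega_{ij}^\circ(x,y)=\langle\beta_x,S^{-1}\beta_y'\rangle,\qquad\{\omega_{ik}(x,\cdot)\}_{k\in W}=-S^{-1}\beta_x.\tag{A10}$$

By (A8), $\bar F\circ\tau$ differs from an additive function of $(x,y)$ by $O(\eta\|F\|)$. Since $\langle F,SG\rangle$ is the covariance of the residuals of $F$ and $G$ after projection onto $\mathscr L_i+\mathscr L_j$, conditioning on $(X_i,X_j)$ gives
$$\langle F,SG\rangle=E\,{\rm cov}_{\tau(X_i,X_j)}(F,G)+O(\eta^2\|F\|\,\|G\|).\tag{A11}$$

Let $U_x=\langle u_x,Z_W-EZ_W\rangle$ and $U'_y=\langle w_y,Z_W-EZ_W\rangle$. Both have norm at most one, and ${\rm cov}_\tau(F,U_x)=\partial_{u_x}\bar F(\tau)$. By (A8), (A9) and (A11), both $\langle\beta_x,F\rangle$ and $\langle SU_x,F\rangle$ equal $\partial_{u_x}\bar F(\tau_*)+O(\eta\|F\|)$. Hence
$$\|\beta_x-SU_x\|\le K\eta,\qquad\|\beta_y'-SU_y'\|\le K\eta.\tag{A12}$$
Expanding $\langle\beta_x-SU_x,S^{-1}(\beta'_y-SU'_y)\rangle$ now shows that
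$$\langle\beta_x,S^{-1}\beta_y'\rangle=\langle\beta_x,U'_y\rangle+\langle\beta_y',U_x\rangle-\langle U_x,SU_y'\rangle+O(\eta^2).\tag{A13}$$

It remains to evaluate the three terms. Let $\Psi_2$ and $\Psi_3$ be the second and third derivatives of $\Psi$ at $\tau_*$. Put $\Phi_0=\Psi_2[u_x,w_y]$, and let $\Phi_1$ and $\Phi_2$ be the doubly centred versions of $\Psi_3[u_x,u_x,w_y]/2$ and $\Psi_3[u_x,w_y,w_y]/2$.

For $F=U_y'$, the function $\bar F$ equals $\partial_{w_y}\Psi$ up to a constant. Apart from a constant, its value at $\tau(x',y')$ is therefore
$$\Psi_2[w_y,u_{x'}+w_{y'}]+\tfrac12\Psi_3[w_y,u_{x'}+w_{y'},u_{x'}+w_{y'}]+O(\eta^2).$$
The only explicit term that is not additive in $(x',y')$ is $\Psi_3[w_y,u_{x'},w_{y'}]$, which is doubly centred and $O(\eta)$. By (A9) and symmetry,
$$\langle\beta_x,U_y'\rangle=\Phi_0+\Phi_1+O(\rho_{ij}\eta+\eta^2),\qquad\langle\beta'_y,U_x\rangle=\Phi_0+\Phi_2+O(\rho_{ij}\eta+\eta^2).$$
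Next expand ${\rm cov}_\tau(U_x,U'_y)=\nabla^2\Psi(\tau)[u_x,w_y]$ about $\tau_*$. The linear term has mean zero, so (A11) gives
$$\langle U_x,SU_y'\rangle=\Phi_0+O(\eta^2).$$
By (A10) and (A13),
$$\omega_{ij}-\omega^\circ_{ij}=\Phi_0+\Phi_1+\Phi_2+O(\rho_{ij}\eta+\eta^2).$$
On the other hand, (A6) and (A8) give
$$\ell_{ij}-\theta_{ij}=\Phi_0+\Phi_1+\Phi_2+O(\eta^2).\tag{A14}$$
Subtracting the two expansions proves Theorem 2.

For Theorem 1, note that $\ell_{ij}=c_{ij}+O(\rho_{ij}^2)$, that the Neumann series gives $\omega^\circ_{ij}=-c_{ij}+O(\rho_{ij}^3)$, and that $\eta\le\rho$. Thus (4) follows from Theorem 2. Since $U_x=\{\theta_{ik}(x,\cdot)\}_{k\in W}$, equations (A10) and (A12) bound the part of the sum in (5) over $k\ne i,j$ by $K\eta^2$. The remaining term is covered by (4). □

### A·5. *Proofs of Theorems 1 and 2 in general*

Take $\epsilon_0=\epsilon_1/40$. Choose nested finite partitions of each coordinate space that generate its Borel sets, and discard null cells. Let $c^{(n)}$ be the array for the $n$th discretization of $X$. It is obtained by averaging $c$ over cells.

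We first show that $\|c^{(n)}\|_*\le10\epsilon_0$. This is immediate if $\|c\|_*\le\epsilon_0$. In either case, let $\tilde P_m$ be the law obtained by averaging $\log({\rm d}P/{\rm d}P_\otimes)$ under $P_\otimes$ over the cells of the $m$th partition and renormalizing. By bounded martingale convergence, $\tilde P_m\to P$ in total variation and ${\rm KL}(P\,\|\,\tilde P_m)\to0$. If $\|\theta\|_*\le\epsilon_0$, then $\tilde P_m$, as a law on cells, is an $a$-model for all $a>2\epsilon_0$. By Lemma A1 its array has norm at most $10\epsilon_0$. Coarsening to the $n$th partition and letting $m\to\infty$ proves the claim.

Let $Q_n$ be the pairwise law on cells with the bivariate marginals of the $n$th discretization. By Lemma A2, its interactions satisfy $\|\theta^{(n)}\|_*\le20\epsilon_0<a_0/2$, so §A·4 applies to it. By Jensen's inequality, its values of $\rho_{ij}$ and $\eta_{ij}$ do not exceed those of $P$.

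View $Q_n$ as having a step density $q_n$ with respect to $P_\otimes$. Since it matches the bivariate cell probabilities, it minimizes ${\rm KL}(P\,\|\,\cdot)$ among pairwise step densities. Hence
$${\rm KL}(P\,\|\,Q_n)\le{\rm KL}(P\,\|\,\tilde P_n)\to0,$$
and $q_n\to{\rm d}P/{\rm d}P_\otimes$ in $L_1(P_\otimes)$. The interactions of $Q_n$ are bounded by one and its marginals are the $\mu_i$, so each of its main effects has oscillation at most $p^2$. Thus $\log q_n$ is bounded uniformly in $n$ and converges in $L_2(P_\otimes)$. Projecting onto doubly centred functions of $(x_i,x_j)$ gives $\theta^{(n)}_{ij}\to\theta_{ij}$ in $L_2$.

Also, $c^{(n)}_{ij}\to c_{ij}$ in $L_2$. Extend the correlation operator of $Q_n$ by the identity on the orthogonal complement of the step functions. These operators lie within $1/2$ of $I$, and their differences from $C$ tend to zero in Hilbert–Schmidt norm. Hence the kernels $\omega_{ij}$, $\omega^\circ_{ij}$ and $\ell_{ij}$ of $Q_n$ converge in $L_2$ to those of $P$. All the asserted bounds are preserved by these limits. □

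### A·6. *Proofs of the remaining results*

*Proof of Proposition* 1. (i) Let $x_1,x_2\in\{-1,0,1\}$ and $x_3,\ldots,x_{m+2}\in\{-1,1\}$. With $t=2/m$, take
$$P(x)\propto\exp\Big\{t(x_1+x_2)\sum_{k\ge3}x_k\Big\}.$$
Then $\theta_{12}=0$ and $\|\theta\|_*\le t(2m)^{1/2}\to0$. The law of $(X_1,X_2)$ is proportional to
$$\cosh^m\{t(x_1+x_2)\}=\exp\{t(x_1+x_2)^2+O(t^3)\}.$$
Thus $c_{12}=2tx_1x_2+O(t^2)$. For $l\le2<k<k'$, we have $c_{lk}=tx_lx_k+O(t^2)$ and $c_{kk'}=O(t^2)$. Hence $\rho=\rho_{12}\sim2t$.

By sign symmetry, $X_1^2$ and $X_2^2$ are uncorrelated with every function of $X_k$ for $k\ge3$. Therefore $\|\Theta_{12}\|_{\rm HS}\ge{\rm corr}(X_1^2,X_2^2)$. These binary variables have means tending to $2/3$ and odds ratio $\cosh(2t)+O(t^3)$. Their correlation is thus asymptotic to $4t^2/9\sim\rho^2/9$.

(ii) On $\{-1,1\}^p$, take $P(x)\propto\exp\{-t(\sum_kx_k)^2/2\}$, so that $\theta_{12}=-tx_1x_2$. Let $r$ be the common correlation. Since $p$ is odd, $E(\sum_kX_k)^2=p+p(p-1)r$ decreases to one as $t\to\infty$, and so $r$ decreases to $-1/p$. For large $t$, we have $\rho\le1/p$, and the matrix $J=r11^{\rm T}+I/2$ shows that $\|c\|_*\le1/2$. The eigenvalues of $C$ are at least $1/p$, so $\omega_{12}$ stays bounded while $\theta_{12}$ does not. □

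*Proof of Corollary* 1. Since $C_{ii}=I$ and $C\ge I/2$, we have $I\le\Omega_{ii}\le2I$. The inequalities follow from (2) and (4). Under (6), $\|\Theta_{ij}\|_{\rm HS}$ is at most $\kappa/8$ outside $\mathcal E$ and at least $7\kappa/16$ on $\mathcal E$. □

*Proof of Theorem* 3. By Lemma A2, $P$ is an $a_0$-model. Stack orthonormal bases of the $\mathscr L_i$, evaluated at $X$, into a vector of dimension at most $p/\pi$. Its covariance matrix is $C$. For centred additive $F=\sum_k g_k$, inequality (A2) bounds the variance of $F$ under every tilt $e^{tF}$ by $2\sum_k\|g_k\|_\infty^2\le2\|F\|^2/\pi$. The vector is therefore sub-Gaussian, with a constant depending only on $\pi$.

Let $\hat C=C+\Delta$ be its sample covariance matrix. Apply the sub-Gaussian covariance bound and Bernstein's inequality (Vershynin, 2018, Theorems 4.6.1 and 2.8.1). With probability at least $1-1/p$, we have $\|\Delta\|\le K'_\pi(p/n)^{1/2}\le1/4$, and all entries of $\Omega\Delta\Omega$ are at most $K'_\pi(n^{-1}\log p)^{1/2}$ in absolute value. Since
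$$\hat C^{-1}-\Omega=-\Omega\Delta\Omega+\Omega\Delta\hat C^{-1}\Delta\Omega,$$
the entries of $\hat C^{-1}-\Omega$ are bounded by $K''_\pi\{(n^{-1}\log p)^{1/2}+p/n\}$. Formula (2) is invariant under changes of basis within nodes. Near $\Omega$ it is a Lipschitz function of at most $4/\pi^2$ entries, with a constant depending only on $\pi$. Corollary 1 applies once $K_\pi$ is large enough. □

*Proof of Proposition* 2. Choose the signs independently and uniformly. With probability at least $1-1/p$, the signed adjacency matrix has norm at most $K(d^{1/2}+\log^{1/2}p)$ (Bandeira & van Handel, 2016, Corollary 3.12). On this event, (7) is an $a$-model with $a=K\delta$, and Assumptions 1 and 2 hold for small $\delta$.

In the notation of §§A·3–A·4, symmetry gives $\tau_*=0$. Hence $\Sigma=\Psi_2$ depends only on the signs within $W$, and $|\Phi_0|\le\|\Xi_{ij}\|_{\rm HS}$, where
$$\Xi_{ij}=\delta^2d^{-1}\sum_{k,l\in W:\ k\sim i,\ l\sim j}\varsigma_{ik}\varsigma_{jl}\Sigma_{kl}.$$
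On the event above, $\|\Sigma\|\le2$. Conditionally on any signs within $W$ for which this bound holds,
$$E\|\Xi_{ij}\|_{\rm HS}^2\le\delta^4d^{-2}\sum_{k\in W:\ k\sim i}{\rm tr}\,(\Sigma^2)_{kk}\le2\delta^4/d.$$
For $q\ge2$, the $L_q$ norm of a vector-valued Rademacher chaos of degree two is at most $q-1$ times its $L_2$ norm (de la Peña & Giné, 1999, §3.2). Taking $q$ proportional to $\log p$ gives $\max_{i\ne j}\|\Xi_{ij}\|_{\rm HS}\le K\delta^2d^{-1/2}\log p$, outside a further event of probability $1/p$.

By (A14), $c_{ij}=\theta_{ij}+\Phi_0+O(\eta+\rho^2)$, and $\eta+\rho^2\le K\delta\rho$ by Lemma A1. For small $\delta$, it follows that $\rho\le K\delta d^{-1/2}\log p$.

Finally, by symmetry and (A2), $\log({\rm d}\mu_i/{\rm d}\nu)$ has oscillation at most $a^2$. Thus ${\rm d}\mu_i/{\rm d}\nu\ge1/2$, and $\|\theta_{ij}\|_2\ge\delta\sigma d^{-1/2}/2$ on every edge. The lower bound on $d$ now gives (6). □
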